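\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title[Bouligand--Landweber method for diving-ray tomography]{Global Convergence of a Stochastic Bouligand--Landweber Method for Diving-Ray Tomography with Partial Data in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reconstruct the slowness $u$ of a three-dimensional medium from first-arrival times measured on a part of its boundary. The medium has known positive bounds and is smooth in a region $\{\rho\ge0\}$, where $\rho$ is a known function. We assume that the level sets of $\rho$ and the measurement surface are strictly convex for the travel time metric, and that the rays almost tangent to the level sets are first arrivals without conjugate points. The medium need not be simple or close to a known one. We prove that, for all large $\tau$, it is determined in $\{\rho>0\}$ by a convex program: minimize $\int\rho_+^\tau u^2$ over all media whose travel times are at least the measured ones. The proof rests on a one-sided estimate for the geodesic ray transform with polynomial weights. As a consequence, the averaged iterates of a damped one-sided stochastic Bouligand--Landweber method regularize the problem from every initial guess within the bounds. With noise level, sensor spacing and mesh size $\delta$, the expected weighted squared error is $O(\delta)$ after $O(\delta^{-4})$ steps, each of which traces one ray. No tangential cone condition or source condition is assumed.
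\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 65J15, 65J20, 53C65, 86A22

\section{Introduction}\noindent
We consider the system of nonlinear ill-posed equations
\begin{equation}\label{sys}
T_u(x_i,x_i')=y_i^\dagger,\qquad i=0,1,\ldots,P-1,\qquad\text{where}\quad T_u(x,x')=\inf_{\gamma}\int_\gamma u\,ds .
\end{equation}
The unknown $u$ is the slowness of a body $\Omega\subset\R^3$, and the infimum runs over the curves in $\Ob$ from $x$ to $x'$. The sensors $x_i,x_i'$ lie in a subset $\Gamma$ of $\partial\Omega$. The exact data come from a medium $\ud$, and the available data satisfy
\begin{equation}\label{noise}
\frac1P\sum_{i=0}^{P-1}|y_i^\delta-y_i^\dagger|^2\le\delta^2 .
\end{equation}
The system is large. It is also non-smooth, because differentiability in $u$ is lost when two paths tie for the first arrival.

The standard iterative method for a system $F_i(u)=y_i^\dagger$ is the Landweber iteration. Scherzer \cite{Sch} added a damping term to it, and Aspri et al.\ \cite{Asp} built such a term from training data. Clason and Nhu \cite{CN} replaced the derivative by a Bouligand subderivative $G_i(u)$, and Jin et al.\ \cite{JZZ} analyzed the version that draws one random equation per step. Bajpai, Mittal and Giri \cite{BMG} combined these ideas in the iteration
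\begin{equation}\label{sdbli}
u_{k+1}=u_k-\omega_kG_{i_k}(u_k)^*\big(F_{i_k}(u_k)-y_{i_k}^\delta\big)-\lambda_kM_{i_k}^*\big(M_{i_k}u_k-y^\delta_{i_k}\big),
\end{equation}
with bounded linear operators $M_i$. Their analysis assumes a tangential cone condition on a ball that contains the solution and the initial guess. Recent rate results for stochastic methods also rely on nonlinearity and source conditions \cite{Jin}. The authors of \cite{BMG} name tomography with many measurements as a motivation, and they ask for the theory to be validated on concrete non-smooth problems. For \eqref{sys}, $G_i(u)$ is integration along a fastest path, so that \eqref{sdbli} without its last term is the algebraic reconstruction technique with bent rays. We ask whether a suitable last term makes such a method converge without a good initial guess.

Much is known about uniqueness for \eqref{sys}. Simple media are determined by the data on the whole boundary \cite{MR,Cro}, and stability and Bayesian consistency are established in \cite{TZ}. In seismology, however, the data are usually confined to a patch of the surface, and the medium is not simple. In dimensions three and higher, Stefanov, Uhlmann and Vasy \cite{SUV} proved uniqueness and conditional stability near a strictly convex boundary point. They also proved global uniqueness from lens data under a convex foliation condition. Their argument compares two media, and to our knowledge no reconstruction method has been proved to converge globally in that setting. A numerical layer stripping scheme is given in \cite{YCU}. The convexification method of Klibanov \cite{Kli,KLZ} is globally convergent for transmission data, within an approximate model based on a truncated Fourier series.

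We study the iteration
\begin{equation}\label{main}
u_{k+1}=\Pi\Big[u_k+\omega\,G_{i_k}(u_k)^*\big(y^\delta_{i_k}-F_{i_k}(u_k)\big)_+-\lambda\,\phi_h\,u_k\Big],\qquad \bar u_k=\frac1k\sum_{j=0}^{k-1}u_j .
\end{equation}
Here $F_i$ is a shortest path discretization of \eqref{sys} with mesh size $h$, and $\Pi$ truncates to the known bounds on $u$. The indices $i_k$ are independent and uniformly distributed. The function $\phi_h$ is a discretization of $\rho_+^\tau$, where $\rho$ is a known function that decreases with depth and $\tau$ is large. Thus the medium is slowed down along a ray that arrives too early, and it is steadily sped up at a rate that decays with depth.

Our assumptions are a laterally heterogeneous form of the Herglotz condition for first arrivals. The medium is smooth in $\{\rho\ge0\}$. The level sets of $\rho$ there, and the surface $\Gamma=\partial\Omega\cap\{\rho\ge0\}$, are strictly convex for the travel time metric. The rays almost tangent to the level sets, which we call diving rays, are first arrivals without conjugate points. Under these assumptions we prove the following.

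1. \emph{The partial data problem is a convex program.} For all large $\tau$, the true medium minimizes $\int\rho_+^\tau u^2$ subject to $T_u\ge T_{\ud}$ on $\Gamma\times\Gamma$, and every minimizer equals $\ud$ in $\{\rho>0\}$ (Theorem \ref{thm1}). The competitors are only bounded and measurable.

2. \emph{The iteration regularizes from every initial guess.} If $\tau$ is large and $\delta\le h$, then $O(h^{-4})$ steps give an expected weighted squared error $O(h)$, at a cost polynomial in $1/h$. After mollification, the uniform error on compact subsets of $\Omega\cap\{\rho>0\}$ is $O(h^\theta)$ for any prescribed $\theta<1$ (Theorem \ref{thm2} and Corollary \ref{cor}).

3. \emph{The partial ray transform is stable with polynomial weights.} This holds in a negative norm, up to the deepest level set (Proposition \ref{stab}). It yields the one-sided estimate that takes the place of the cone and source conditions (Proposition \ref{key}).

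Several ingredients are due to others. Berryman \cite{Ber} observed that the constraints $T_u\ge T_{\ud}$ define a convex set. Certifying a minimal metric by a positive measure on its shortest curves is Beurling's criterion \cite[Chapter 4]{Ahl}. For simple media with full data, Santal\'o's formula supplies such a measure for the volume, as in \cite{Cro}. That measure uses every geodesic and is not available here, so the main work is to construct a substitute. Ellipticity from almost tangent rays is the idea of Uhlmann and Vasy \cite{UV}, and Vasy \cite{Vas} introduced a large parameter with a parabolic scaling. Both papers treat the linear problem with exponential weights. Convexification by a weight goes back to Klibanov, and a convex program for the Calder\'on problem with finitely many unknowns appears in \cite{Har}.

Section \ref{sec2} contains the discretization and two classical tools. Section \ref{sec3} states the assumptions, proves the weighted estimates, and then treats exact and noisy data. Section \ref{sec4} gives examples, and Section \ref{sec5} concludes.

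\section{Preliminaries}\label{sec2}
Let $\Omega\subset\R^3$ be bounded and convex, with smooth boundary. Fix a smooth function $\beta$, tending to infinity at infinity, with $\Omega=\{\beta<0\}$, $\partial\Omega=\{\beta=0\}$ and $d\beta\ne0$ on $\partial\Omega$. For known constants $0<a<b$, let $\mathcal C$ be the set of Borel functions $u:\Ob\to[a,b]$. Curves in \eqref{sys} are Lipschitz, and $ds$ is Euclidean arclength. Then $T_u$ is $b$-Lipschitz in each endpoint and concave in $u$. We write $t_\pm=\max(\pm t,0)$.

Fix $\rho\in C^\infty(\R^3)$ with $\rho<1$ on $\Ob$, and put
\[
D_\kappa=\{\beta\le\kappa,\ \rho\ge-\kappa\},\qquad D=D_0,\qquad\Gamma=D\cap\partial\Omega .
\]
We suppose that $d\rho\neq0$ on $D$. Besides the weighted $L^2$ error we use the seminorm
\[
\|e\|_{*}=\sup\Big\{\Big|\int_\Omega\rho_+^\tau\varphi e\,dx\Big|:\ \|\varphi\|_{C^3(\R^3)}\le1\Big\}.
\]
Constants $c,C>0$ may depend on $\Omega,a,b,\rho,\ud$ and on the constant $C_0$ below. Unless stated otherwise, they do not depend on $\tau$, $h$ or $\delta$.

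Let $0<h\le1/4$. Let $U$ be the space of functions that are constant on each half-open grid cube of side $h$ meeting $\Ob$, with the $L^2$ norm of the union of these cubes. Let $\mathcal C_h\subset U$ consist of the functions with values in $[a,b]$, and let $\Pi$ be the projection onto $\mathcal C_h$. The weight $\phi_h\in U$ is given by the cube averages of $\rho_+^\tau1_\Omega$.

We take at most $C_0h^{-2}$ sensors in $\Gamma$, such that every point of $\Gamma$ is within $h$ of a sensor. The pairs $(x_i,x_i')$ are all ordered pairs of sensors, so $P\le Ch^{-4}$. Rays are traced on a graph, as in \cite{Mos}. Its nodes form a finite subset of $\Ob$ that contains the sensors and has a point within $h^2$ of each point of $\Ob$. Its edges are the segments of length at most $3h$ between nodes.

\begin{defi}
For $u\in\mathcal C_h$, let $F_i(u)$ be the minimum of $\int_\gamma u\,ds$ over the simple graph paths from $x_i$ to $x_i'$. Let $G_i(u)v=\int_\gamma v\,ds$, where $\gamma$ is a minimizing path chosen by a fixed rule.
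\end{defi}

Since $F_i$ is a minimum of finitely many linear functionals, every element of its Bouligand subdifferential has the form $G_i(u)$. Our results hold for any minimizing path.

\begin{lem}\label{graph}
Let $u\in\mathcal C_h$.
\begin{itemize}
\item[(i)] Let $\gamma$ be a smooth curve in $\Ob$, with length and curvature at most $C'$, whose ends are within $h$ of $x_i$ and $x_i'$. Then
\[
F_i(u)\le\int_\gamma(u+b1_E)\,ds+Ch .
\]
The set $E\subset\Ob$ is independent of $u$ and $\gamma$, and $|E|\le Ch$. Both $E$ and $C$ depend on $C'$.
\item[(ii)] $\|G_i(u)\|\le L_F/h$, where $L_F^2=32(b/a)^2\operatorname{diam}\Omega$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $l$ be the length of $\gamma$. Cut $\gamma$ into $n=\lceil l/h\rceil$ equal arcs, and move each division point by at most $h^2$ to a node. This gives a graph path $\tilde\gamma$ with edges of length at most $l/n+2h^2$. Parametrize it affinely on the same subintervals of $[0,l]$. Then $|\tilde\gamma(s)-\gamma(s)|\le Ch^2$. Hence $u(\tilde\gamma(s))=u(\gamma(s))$ unless $\gamma(s)$ belongs to the set $E$ of points within $Ch^2$ of a grid plane. The extra length $2h^2n$ and the two edges to the sensors cost at most $Ch$.

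(ii) Applied to a segment, this construction joins any two nodes by a graph path of at most twice their distance. So a minimizing path has length at most $2(b/a)\operatorname{diam}\Omega$. Consider its subpath from the first to the last edge that meets a given cube. This subpath is minimizing and its ends are at most $8h$ apart, so its length is at most $16(b/a)h$. Finally, $\|G_i(u)\|^2$ is $h^{-3}$ times the sum, over the cubes, of the squared length of the path in the cube.
\end{proof}

We use two classical facts.

(F1) \emph{Normal operators} \cite[Proposition 2, its proof, and Lemma 2]{FSU}. Let $\exp$ be the exponential map of a smooth connection on an open subset of $\R^3$. Let $\mathsf a$ be smooth, and suppose that the geodesics involved have no conjugate points. Then
\[
\mathcal Nq(X)=\int_{S^2}\int_\R\mathsf a(X,v,t)\,q(\exp_X(tv))\,dt\,dv
\]
is a classical pseudodifferential operator of order $-1$. Its principal symbol at $(X,\zeta)$ is $2\pi|\zeta|^{-1}$ times the integral of $\mathsf a(X,\cdot,0)$ over the great circle orthogonal to $\zeta$. The full symbol is obtained by a smooth change of variables. Hence the symbol estimates, and the parametrix construction where $\mathcal N$ is elliptic, are uniform in smooth compact families.

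(F2) \emph{Filtered back-projection} \cite[Theorem II.2.1]{Nat}. Every $f\in C_c^\infty(\R^2)$ can be written as $f(Y)=\int_{S^1}H(\theta,Y\cdot\theta^\perp)\,d\theta$. The map $f\mapsto H$ is linear and continuous into $C^\infty(S^1\times\R)$.

\section{Damped stochastic Bouligand--Landweber iteration}\label{sec3}
\subsection{Assumptions}
We impose the following conditions on $\ud\in\mathcal C$.

(A1) On $D$, $\ud$ agrees with a smooth positive function $\tilde u$ defined near $D$. Geodesics refer to $g=\tilde u^2|dx|^2$ and have unit speed.

(A2) $\operatorname{Hess}_g\rho$ is positive definite on $\ker d\rho$ at every point of $D$, and $\operatorname{Hess}_g\beta$ is positive definite on $\ker d\beta$ at every point of $\Gamma$.

(A3) There is $\vartheta>0$ with the following property. Let $\gamma\subset D$ be a geodesic segment with ends $x,x'\in\Gamma$, and suppose that $|d\rho(\dot\gamma)|\le\vartheta$ at some point. Then $\gamma$ has no conjugate points and $\int_\gamma\ud\,ds=T_{\ud}(x,x')$.

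\begin{rema}
For $\xi\perp\nabla\rho$ we have
\begin{equation}\label{hess}
\operatorname{Hess}_g\rho(\xi,\xi)=\nabla^2\rho(\xi,\xi)+|\xi|^2\,\nabla\rho\cdot\nabla\log\tilde u .
\end{equation}
For $\rho=|x|-r_0$, positivity is the Herglotz condition $\partial_r(r\tilde u)>0$, with no radial symmetry required. No regularity of $\ud$ is assumed outside $D$, and (A3) says nothing about steep rays.
\end{rema}

Choose $\kappa_1,c_0>0$ so small that $\tilde u$ is smooth and positive, $\rho<1$ and $d\rho\ne0$ on $D_{\kappa_1}$, and that along geodesics in $D_{\kappa_1}$
\begin{equation}\label{conv}
|\dot\rho|\le c_0\ \Rightarrow\ \ddot\rho\ge c_0,\qquad\qquad \beta\ge0,\ |\dot\beta|\le c_0\ \Rightarrow\ \ddot\beta\ge c_0 .
\end{equation}
Let $M=\{\beta<\kappa_1,\ \rho>-\kappa_1\}$. A \emph{ray} is a maximal oriented geodesic in $M$. A \emph{vertex} of a ray is a point where $\dot\rho=0$, and $m$ denotes the value of $\rho$ there. We regard a function of rays also as a function of a point $x\in M$ and a Euclidean unit direction $\xi\in S^2$.

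\begin{lem}\label{rays}
There is $\kappa\in(0,\kappa_1)$ such that the following statements hold.
\begin{itemize}
\item[(i)] A ray has at most one vertex. If the vertex is passed at time $0$, then along the ray
\begin{equation}\label{par}
|t|\le C,\qquad \dot\rho/t\ge c,\qquad\rho-m\ge ct^2 .
\end{equation}
\item[(ii)] The set $O$ of pairs $(x,\xi)$ whose ray has a vertex is open, and the vertex and the time to it are smooth on $O$. The subset $O_c$ where both $x$ and the vertex lie in $D_\kappa$ is compact.
\item[(iii)] A ray with vertex in $D_\kappa$ has no pair of conjugate points in $D_\kappa$.
\item[(iv)] Let $\mathcal G$ be the set of rays that meet $\Omega$ and have a vertex in $D_\kappa$ with $m>0$. Each of them meets $\Ob$ in one segment, and (A3) applies to that segment.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{conv}, $\dot\rho$ has the sign of $t$ and $|\dot\rho|\ge c_0\min(|t|,1)$. As $\rho$ is bounded, (i) follows. Also, $\beta$ has no positive local maximum along a ray. Thus a ray with vertex in $D_\kappa$ meets both $\Ob$ and $D_\kappa$ in connected sets. Together with the implicit function theorem, this gives (ii).

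Suppose that (iii) fails for a sequence $\kappa\to0$. In the limit we obtain a segment in $D$ that contains its vertex and two conjugate points. It extends within $D$ to a segment with ends on $\Gamma$, which contradicts (A3).

A ray in $\mathcal G$ stays in $\{\rho>0\}$, so the ends of its segment lie on $\Gamma$. If the vertex is in $\Ob$, then (A3) applies. Otherwise, \eqref{conv} shows that $\beta$ grows at least quadratically outside $\Ob$, so the vertex is within time $C\sqrt\kappa$ of an end of the segment. At that end $|\dot\rho|\le C\sqrt\kappa\le\vartheta$ if $\kappa$ is small.
\end{proof}

For a bounded Borel function $e$ on $\Ob$ and a bounded function $w$ of rays, put
\[
Ie(\gamma)=\int_{\gamma\cap\Ob}e\,ds,\qquad I^*w(x)=\tilde u(x)^2\int_{S^2}w(x,\xi)\,d\xi .
\]
Give $\mathcal G$ the measure $d\mu=\tilde u(x)^2|\xi\cdot\nu(x)|\,d\xi\,dS(x)$, where $(x,\xi)$ are the entry data and $\nu$ is the unit normal of $\partial\Omega$. If $w$ vanishes on the rays that meet $\Omega$ and are not in $\mathcal G$, then Santal\'o's formula (see \cite{Cro}) reads
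\begin{equation}\label{sant}
\int_{\mathcal G}w\,Ie\,d\mu=\int_\Omega e\,I^*w\,dx .
\end{equation}

\begin{lem}\label{dens}
The image of $\mu$ under the map that sends a ray to its entry and exit points is at most $C\,dS\,dS$ on $\Gamma\times\Gamma$.
\end{lem}
\begin{proof}
By Lemma \ref{rays}, the map $(x,v)\mapsto(x,\exp_xv)$ is a local diffeomorphism near a compact set that contains the initial data of all the segments. So the number of rays of $\mathcal G$ with given ends is bounded. Moreover, the Jacobian $j$ of geodesic polar coordinates is at least $cT^2$ at the end of a segment of length $T$. Each ray contributes the density
\[
\tilde u(x)^2\tilde u(x')^2\,|\xi\cdot\nu(x)|\,|\xi'\cdot\nu(x')|/j,
\]
where $(x',\xi')$ are its exit data. Both cosines are at most $CT$, because $\beta$ vanishes at both ends and $\ddot\beta$ is bounded.
\end{proof}

\subsection{Weighted estimates for diving rays}
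Assumptions (A1)--(A3) are in force throughout. By \eqref{par}, a ray rises by about $\ell^2$ over a distance $\ell$ from its vertex. We therefore use the metric
\[
\dd(x,z)=|x-z|+|\rho(x)-\rho(z)|^{1/2}
\]
on $M$. For $z\in D$, its balls $B(z,\ell)$ have volume at most $C\ell^4$, and at least $c\ell^4$ if $\ell\le1$.

Let $V_0=\nabla\rho$, and let $V_1,V_2,V_3$ be the orthogonal projections of the coordinate vector fields onto $\ker d\rho$. For a number $\ell>0$, let $|\varphi|_\ell(x)$ be the sum of $|\mathcal V\varphi(x)|$ over all products $\mathcal V$ of at most three of the fields $\ell^2V_0,\ell V_1,\ell V_2,\ell V_3$, including the empty product. This quantity is nondecreasing in $\ell$, and
\[
|\varphi|_{2\ell}\le C|\varphi|_\ell,\qquad|\varphi\psi|_\ell\le C|\varphi|_\ell|\psi|_\ell .
\]

The next lemma writes a test function on a small ball as a back-projection. The remainder is small except at points well above the ball.

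\begin{lem}\label{local}
There are $C,\ell_0>0$ with the following property. Let $z\in D$, $0<\ell\le\ell_0$, and $\varphi\in C^3_c(B(z,\ell))$ with $|\varphi|_\ell\le1$. Then there is a function $w$ of rays, with $|w|\le C/\ell$, that vanishes unless the ray has a vertex in $B(z,C\ell)$, and such that $r=\varphi-I^*w$ is $C^3$ near $D_{\kappa/2}$. Moreover, for $x\in D_{\kappa/2}$ and $Z=(\rho(x)-\rho(z))/\ell^2$, with $\langle Z\rangle=1+|Z|$:
\begin{itemize}
\item[(i)] if $x\in\operatorname{supp}r$, then $Z\ge-C$ and $\dd(x,z)\le C\ell\langle Z\rangle^{1/2}$;
\item[(ii)] if $Z\le4$, then $|r|_\ell(x)\le C\ell$;
\item[(iii)] in all cases, $|r|_{\ell\langle Z\rangle^{1/2}}(x)\le C\langle Z\rangle^4$.
\end{itemize}
\end{lem}
\begin{proof}
Assertion (i) will follow from \eqref{par} and the support of $w$.

\emph{Step 1: rescaling.} Choose a linear map $\pi_z:\R^3\to\R^2$ with $\pi_z\nabla\rho(z)=0$ and $\operatorname{Hess}_g\rho(\xi,\xi)=2|\pi_z\xi|^2$ for $\xi\in\ker d\rho(z)$. The pairs $(z,\pi_z)$ form a compact set, and all bounds below are uniform over it. On a Euclidean ball of fixed radius about $z$ we use the coordinates
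\[
X=(Y,Z)=\big(\pi_z(x-z)/\ell,\ (\rho(x)-\rho(z))/\ell^2\big).
\]
The fields $\partial_Y$ are tangent to the level sets of $\rho$. Hence $|\varphi|_\ell$ is comparable to $\sum_{|\alpha|\le3}|\partial_X^\alpha\varphi|$, uniformly for $\ell\le1$.

On each bounded set of $X$, the geodesic equations are smooth in $\ell$ up to $\ell=0$. Since $\ddot\rho=\operatorname{Hess}_g\rho(\dot x,\dot x)$, at $\ell=0$ they become
\begin{equation}\label{model}
\ddot Y=0,\qquad\ddot Z=2|\dot Y|^2 .
\end{equation}
The solutions of \eqref{model} are straight lines in the coordinates $(Y,Z')$, where $Z'=Z-|Y|^2$.

Write a direction at $X$ as $(\theta,\sigma)\in S^1\times\R$. Let $\mathsf M$ be the derivative of $x$ with respect to $(\ell Y,\ell^2Z)$. Then
\[
\tilde u^2d\xi=\ell J\,d\theta\,d\sigma,\qquad J=\tilde u^2|\det\mathsf M|\,|\mathsf M(\theta,\ell\sigma)|^{-3}.
\]
The function $J$ is smooth and positive up to $\ell=0$, where it equals a function $J_0(\theta)$.

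Label a ray by its vertex and its direction there, $(X^0,\theta^0)\in\R^3\times S^1$. Let $W$ be a function of labels supported in a fixed compact set, and let $X$ range over a fixed compact set. By \eqref{par}, a contributing ray reaches $X$ within time $C\ell$ of its vertex. So only bounded $\sigma$ contribute, and for small $\ell$
\[
I^*(\ell^{-1}W)(X)=\mathcal B_\ell W(X):=\iint W(X^0,\theta^0)\,J\,d\theta\,d\sigma .
\]
The label is smooth in $(X,\theta,\sigma,\ell)$ up to $\ell=0$. Therefore, on fixed compact sets,
\begin{equation}\label{bp}
\|\mathcal B_\ell W\|_{C^3}\le C\|W\|_{C^3},\qquad\|\mathcal B_\ell W-\mathcal B_0W\|_{C^3}\le C\ell\|W\|_{C^4}.
\end{equation}

\emph{Step 2: reduction to a smooth function.} Fix $R$ so that $|X|<R/2$ on $B(z,\ell)$. Let $\chi\ge0$ be a fixed smooth compactly supported function of labels, equal to $1$ for $|X^0|\le R$. For $q$ supported in $\{|X|<R\}$, put
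\[
W_1(\gamma)=\chi(\gamma)\,\ell^{-1}\int_\gamma q\,ds,\qquad\mathcal N_\ell q=\mathcal B_\ell W_1 .
\]
On fixed compact sets, the operators $\mathcal N_\ell$ form a family as in (F1), smooth up to $\ell=0$, with nonnegative amplitudes. Every covector annihilates a direction of the form $(\theta,0)$. The ray through $X$ in this direction has vertex $X$, so $\chi=1$ on it if $|X|\le R$. Thus $\mathcal N_\ell$ is uniformly elliptic on $\{|X|\le R\}$.

Apply to $\varphi$ a right parametrix whose kernel is supported close to the diagonal. This gives $q$, supported in $\{|X|<R\}$, with
\[
\|q\|_{L^\infty}\le C\|q\|_{H^2}\le C\|\varphi\|_{H^3}\le C .
\]
The remainder $r_1=\varphi-\mathcal N_\ell q$ is smooth, and each of its derivatives is uniformly bounded on fixed compact sets. Also $|W_1|\le C$.

Let $r_2$ be the product of $r_1$ and a cutoff in $Z$ that equals $1$ for $Z\le5$ and $0$ for $Z\ge6$. By \eqref{par}, $r_2$ is supported in a fixed compact set. So it lies in a bounded subset of $C_c^\infty(\R^3)$.

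\emph{Step 3: exact solution for straight lines.} For $d\in\R$ and $n\in\R^2$, restrict $r_2$ to the plane $Z'=d+n\cdot Y$. By (F2), this restriction equals
\[
\int_{S^1}H(d,n,\theta,Y\cdot\theta^\perp)\,d\theta .
\]
Here $H$ is smooth in all variables and vanishes if the plane misses $\operatorname{supp}r_2$. Fix $\psi\in C_c^\infty(\{|n|<1\})$ with integral $1$.

Write a line as $(Y,Z')=(v\theta^\perp+t\theta,\ s_0+s_1t)$. Its vertex is at $t=-s_1/2$, and $(\theta,v,s_0,s_1)$ are global coordinates on the labels. Define
\[
\widetilde W=\frac1{J_0(\theta)}\int_\R\psi(s_1\theta+s\theta^\perp)\,H(s_0-sv,\ s_1\theta+s\theta^\perp,\ \theta,\ v)\,ds .
\]
For the lines through a fixed $X$ with fixed $\theta$, we have $d\sigma=ds_1$ and $v=Y\cdot\theta^\perp$. With $n=s_1\theta+s\theta^\perp$, we also have $s_0-sv=Z'-n\cdot Y$. Hence
\[
\mathcal B_0\widetilde W(X)=\int_{\R^2}\psi(n)\int_{S^1}H(Z'-n\cdot Y,n,\theta,Y\cdot\theta^\perp)\,d\theta\,dn=r_2(X).
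\]
On $\operatorname{supp}\widetilde W$ we have $|s_1|\le1$ and $|s_0|\le C+|v|$. Along such a line,
\[
Z=s_0+s_1t+v^2+t^2\ge v^2-|v|-C .
\]
So we may multiply $\widetilde W$ by a fixed cutoff in $v$ without changing $\mathcal B_0\widetilde W$ on $\{Z\le5\}$. The product $W_2$ lies in a bounded subset of $C_c^\infty(\R^3\times S^1)$.

Now regard $W_2$ as a function of the labels of the true rays, and set $w=\ell^{-1}(W_1+W_2)$. On $\{Z<5\}$ we have $r=\mathcal B_0W_2-\mathcal B_\ell W_2$, so \eqref{bp} gives (ii). We also obtain (iii) for $Z\le R_1$, where $R_1$ is any fixed number.

\emph{Step 4: distant points.} Let $x\in\operatorname{supp}r$ have $Z>R_1$, with $R_1$ large, and put $\ell'=\ell\sqrt Z$. Near $x$ we have $r=-I^*w$.

Suppose first that $\ell'$ is less than a small fixed number $\ell_1$. Use the coordinates of Step 1 with $\ell'$ in place of $\ell$. By (i), $x$ lies in a fixed compact set, and its last coordinate is $1$. The support of $q$ lies in $\{|X|\le1/2\}$. As functions of the new labels, $\chi$ and $W_2$ are supported in a fixed compact set and have $C^3$ norms at most $CZ^3$. By \eqref{bp}, the function $I^*(\ell^{-1}W_2)=\sqrt Z\,\mathcal B_{\ell'}W_2$ has $C^3$ norm at most $CZ^{7/2}$. The function $I^*(\ell^{-1}W_1)$ is $Z$ times an operator as in Step 2 applied to $q$. Off the diagonal, the kernel of that operator is a sum of two terms, one for each orientation. Each is $\chi$, evaluated on the connecting ray, times a uniformly smooth function. So its $C^3$ norm near $x$ is at most $CZ^4\|q\|_{L^\infty}$.

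If $\ell'\ge\ell_1$, then $\ell^{-2}\le CZ$, and we use the original coordinates. By Lemma \ref{rays}(ii), the derivatives of $\chi$ and $W_2$ in $(x,\xi)$ of order at most three are $O(\ell^{-6})$. This bounds the $W_2$ term by $C\ell^{-7}$. The other term is
\[
\ell^{-2}\,\tilde u(x)^2\int_{S^2}\int\chi(x,\xi)\,q(\gamma_{x,\xi}(s))\,ds\,d\xi ,
\]
where $\gamma_{x,\xi}$ is the ray through $(x,\xi)$, parametrized by Euclidean arclength. The contributing triples $(x,\xi,s)$ lie in a fixed compact set on which $|s|\ge c$. By Lemma \ref{rays}(iii), $(\xi,s)\mapsto\gamma_{x,\xi}(s)$ is a local diffeomorphism there. After a fixed partition of unity we take $\gamma_{x,\xi}(s)$ as the variable of integration. Then no derivative in $x$ falls on $q$, and the $C^3$ norm is at most $C\ell^{-8}\le CZ^4$.
\end{proof}

We now sum the local statements. The weight $\rho^\tau$ will make the remainders above each ball negligible. For $\varphi$ of class $C^3$, put
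\[
[\varphi]_\tau=\sup\big\{|\varphi|_{\sqrt{\rho(x)/\tau}}(x):\ x\in D_{\kappa/4},\ \rho(x)>0\big\}.
\]
Let $\mathcal G'\subset\mathcal G$ consist of the rays with vertex in $D_{\kappa/2}$.

\begin{prop}\label{stab}
For all sufficiently large $\tau$, all bounded Borel functions $e$ on $\Ob$, and all $\varphi$ with $[\varphi]_\tau<\infty$,
\[
\Big|\int_\Omega\rho_+^\tau\varphi e\,dx\Big|\le C[\varphi]_\tau\,\sqrt\tau\int_{\mathcal G'}m^{\tau-1/2}|Ie|\,d\mu .
\]
\end{prop}
\begin{proof}
Let $\Lambda\ge1$ be a constant to be chosen, and put $\epsilon=\sqrt{\Lambda/\tau}$ and $\ell(x)=\epsilon\sqrt{\rho(x)}$. We always take $\tau$ so large that $\epsilon$ is small. Until $\Lambda$ is fixed, constants do not depend on it.

Choose a maximal family of points $z_j\in D\cap\{\rho>0\}$ for which the balls $B(z_j,\ell_j/10)$ are disjoint, where $\ell_j=\ell(z_j)$. Note that $|\ell(x)-\ell(z)|\le\epsilon\,\dd(x,z)$. It follows that the balls $B(z_j,\ell_j/4)$ cover $D\cap\{\rho>0\}$. By the volume bounds, any fixed dilates of the balls $B_j=B(z_j,\ell_j)$ have bounded overlap. Also $B_j\subset D_{\kappa/4}\cap\{\rho>0\}$.

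Write $\rho_j=\rho(z_j)$. Take a cutoff $\psi_0$ that equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/3,1/3]$. Number the balls by $j\ge1$ and set
\[
\psi_j=\psi_0\big(|x-z_j|/\ell_j\big)\,\psi_0\big((\rho-\rho_j)/\ell_j^2\big),\qquad\chi_j=\psi_j\prod_{1\le i<j}(1-\psi_i).
\]
Then $\chi_j\in C_c^\infty(B_j)$, $|\chi_j|_{\ell_j}\le C$, and $\sum\chi_j=1$ on $D\cap\{\rho>0\}$. Define
\[
N_j=\sup\Big\{\Big|\int_\Omega ef\,dx\Big|:\ f\in C_c^3(B_j),\ |f|_{\ell_j}\le1\Big\}.
\]
We have $\sum N_j\le\|e\|_\infty\sum|B_j|<\infty$. For every bounded $f$ that is $C^3$ on the balls,
\begin{equation}\label{pu}
\Big|\int_{\Omega\cap\{\rho>0\}}ef\,dx\Big|\le C\sum_iN_i\sup_{B_i}|f|_{\ell_i}.
\end{equation}

Apply Lemma \ref{local} to the test functions that define $N_j$. Let $\mathcal G_j$ be the set of rays that meet $\Omega$ and have a vertex in $B(z_j,C\ell_j)$. On $\mathcal G_j$ we have
\begin{equation}\label{mj}
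|m/\rho_j-1|\le C\epsilon^2 .
\end{equation}
So $\mathcal G_j\subset\mathcal G'$, and the remainders $r$ vanish on $\{\rho\le0\}$. By \eqref{sant} and \eqref{pu},
\begin{equation}\label{rec}
N_j\le\frac C{\ell_j}\int_{\mathcal G_j}|Ie|\,d\mu+C\sum_ik_{ji}N_i ,
\end{equation}
where $k_{ji}$ is the supremum of $|r|_{\ell_i}$ over $B_i$ and over these remainders.

Put $Z_{ji}=(\rho_i-\rho_j)/\ell_j^2$. Then
\[
\rho_i/\rho_j=\ell_i^2/\ell_j^2=1+\epsilon^2Z_{ji}.
\]
On $B_i$, the function $Z$ of Lemma \ref{local} differs from $Z_{ji}$ by at most $1+\epsilon^2Z_{ji}$. Hence that lemma gives
\[
k_{ji}\le C\epsilon\quad\text{if }Z_{ji}\le1,\qquad\qquad k_{ji}\le CZ_{ji}^4\quad\text{if }Z_{ji}>1 .
\]
It also shows that $k_{ji}=0$ unless $Z_{ji}\ge-C$ and $\dd(z_i,z_j)\le C\ell_j\langle Z_{ji}\rangle^{1/2}$.

Fix $i$ and $K\ge1$. If $k_{ji}\neq0$ and $Z_{ji}\le K$, then $\ell_i^2/(2K)\le\ell_j^2\le2\ell_i^2$ and $\dd(z_i,z_j)\le C\ell_i\sqrt K$. By comparing volumes, there are at most $CK^4$ such indices $j$. Furthermore,
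\[
(\rho_j/\rho_i)^\tau=(1+\epsilon^2Z_{ji})^{-\Lambda/\epsilon^2}\le
\begin{cases}e^{C\Lambda},&-C\le Z_{ji}\le1,\\(1+Z_{ji})^{-\Lambda},&Z_{ji}>1,\end{cases}
\]
where the second case is Bernoulli's inequality. Summing over the ranges $Z_{ji}\le1$ and $K/2<Z_{ji}\le K$, we find
\[
\sum_j\rho_j^\tau k_{ji}\le C\rho_i^\tau\Big(\epsilon\,e^{C\Lambda}+\sum_{K=2,4,8,\ldots}K^8(1+K/2)^{-\Lambda}\Big).
\]
The bracket becomes as small as we wish if we first fix $\Lambda$ large and then take $\tau$ large. Multiply \eqref{rec} by $\rho_j^\tau$ and sum over $j$. The last term is then absorbed into the left side, which is finite.

By \eqref{mj}, $\rho_j^\tau/\ell_j\le C\sqrt\tau\,m^{\tau-1/2}$ on $\mathcal G_j$. The sets $\mathcal G_j$ have bounded overlap, so
\[
\sum_j\rho_j^\tau N_j\le C\sqrt\tau\int_{\mathcal G'}m^{\tau-1/2}|Ie|\,d\mu .
\]
Finally, $|\rho^\tau\varphi|_{\ell_j}\le C\rho_j^\tau[\varphi]_\tau$ on $B_j$, because $\tau\ell_j^2=\Lambda\rho_j$. Apply \eqref{pu} with $f=\rho^\tau\varphi$.
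\end{proof}

Next we show that $\rho_+^\tau\tilde u$ is close to the back-projection of a nonnegative function.

\begin{lem}\label{src}
There is a smooth function $A\ge0$, supported in $D_\kappa$ and positive on $D_{\kappa/2}$, with the following property. Let
\[
w_\tau=\sqrt\tau\,m_+^{\tau-1/2}A(\mathrm{vertex})
\]
on the rays with a vertex, and $w_\tau=0$ on the other rays. Then $I^*w_\tau=\rho_+^\tau(\tilde u+r_\tau)$ on $D_{\kappa/2}$, and $[r_\tau]_\tau\to0$ as $\tau\to\infty$.
\end{lem}
\begin{proof}
Parametrize $\xi\in S^2$ by $\eta=\xi\cdot\nabla\rho/|\nabla\rho|$ and an azimuth $\psi$, using smooth local frames. Then $d\xi=d\eta\,d\psi$. Let $t$ be the time from the vertex. By Taylor's formula and \eqref{par}, both $(\rho-m)/t^2$ and $\eta/t$ are smooth and positive on $O$. Hence $\rho-m=\eta^2p$, with $p$ smooth and positive on $O$. Put $\widetilde A(x,\xi)=\tilde u(x)^2A(\mathrm{vertex})$. For $x\in D_\kappa$, this function is supported in the compact set $O_c$.

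Clearly $I^*w_\tau=0$ where $\rho\le0$. Where $\rho>0$, we have $I^*w_\tau(x)=\rho(x)^\tau S(x,\rho(x))$, with
\[
S(x,\varrho)=\sqrt{\tau/\varrho}\iint\big(1-\eta^2p/\varrho\big)_+^{\tau-1/2}\,\widetilde A\,d\eta\,d\psi,\qquad0<\varrho\le1 .
\]
Let $\tau\ge7$, and apply at most three of the operators $\partial_{x_j}$ and $\varrho\partial_\varrho$ to $S$. The resulting integrand, including the prefactor, is bounded by
\[
C\sqrt{\tau/\varrho}\,\big(1+\tau\eta^2/\varrho\big)^3e^{-c\tau\eta^2/\varrho}.
\]
So these derivatives of $S$ are uniformly bounded. The fields $V_1,V_2,V_3$ annihilate $\rho$. Consequently, with $\ell^2=\rho(x)/\tau$, every term of positive order in $|S(\cdot,\rho(\cdot))|_\ell(x)$ is $O(\tau^{-1/2})$. The same holds for $\tilde u$.

For the term of order zero, substitute $\eta=s\sqrt{\varrho/\tau}$. The same Gaussian bound shows that, uniformly in $x$ and $\varrho$,
\[
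S(x,\varrho)\to A(x)\,A_0(x),\qquad A_0(x)=\tilde u(x)^2\int_0^{2\pi}\Big(\frac{\pi}{p|_{\eta=0}}\Big)^{1/2}d\psi .
\]
The function $A_0$ is smooth and positive on $M$. Take $A=\tilde u/A_0$ times a nonnegative cutoff that is supported in $D_\kappa$ and equals $1$ on $D_{\kappa/2}$.
\end{proof}

The two results combine into an inequality in which only the negative part of the ray transform appears.

\begin{prop}\label{key}
There are $\tau_0\ge1$ and $c,C>0$ such that, for all $\tau\ge\tau_0$ and all bounded Borel functions $e$ on $\Ob$,
\begin{equation}\label{one}
c\|e\|_*\le\int_\Omega\rho_+^\tau\,\ud e\,dx+C\sqrt\tau\int_{\mathcal G}(Ie)_-\,d\mu .
\end{equation}
\end{prop}
\begin{proof}
Let $\mathcal I=\int_{\mathcal G}w_\tau|Ie|\,d\mu$. Since $A\ge c$ on $D_{\kappa/2}$, Proposition \ref{stab} gives $\|e\|_*\le C\mathcal I$. Together with Lemma \ref{src}, it also gives $|\int_\Omega\rho_+^\tau r_\tau e\,dx|\le\mathcal I/2$ for large $\tau$. By \eqref{sant},
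\[
\int_\Omega\rho_+^\tau\ud e\,dx\ge\int_{\mathcal G}w_\tau\,Ie\,d\mu-\frac{\mathcal I}2=\frac{\mathcal I}2-2\int_{\mathcal G}w_\tau(Ie)_-\,d\mu .
\]
It remains to note that $w_\tau\le C\sqrt\tau$, because $m<1$.
\end{proof}

\subsection{Recovery from exact data}
Put $\mathcal R(u)=\int_\Omega\rho_+^\tau u^2\,dx$. Because $T_u$ is concave in $u$, the problem
\begin{equation}\label{prog}
\text{minimize }\mathcal R(u)\quad\text{over }u\in\mathcal C\text{ with }T_u\ge T_{\ud}\text{ on }\Gamma\times\Gamma
\end{equation}
is convex. It involves $\ud$ only through the data.

\begin{thm}\label{thm1}
Let (A1)--(A3) hold, and let $\tau\ge\tau_0$. Then every $u\in\mathcal C$ satisfies
\begin{equation}\label{est1}
\int_\Omega\rho_+^\tau(u-\ud)^2dx+c\|u-\ud\|_*\le\mathcal R(u)-\mathcal R(\ud)+C\sqrt\tau\,\big\|(T_{\ud}-T_u)_+\big\|_{L^1(\Gamma\times\Gamma)} .
\end{equation}
In particular, $\ud$ solves \eqref{prog}, and every solution of \eqref{prog} equals $\ud$ almost everywhere in $\Omega\cap\{\rho>0\}$.
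\end{thm}
\begin{proof}
Let $e=u-\ud$, and let $\gamma\in\mathcal G$ have ends $x,x'$. By definition $Iu(\gamma)\ge T_u(x,x')$, and by (A3) $I\ud(\gamma)=T_{\ud}(x,x')$. Hence $(Ie)_-(\gamma)\le(T_{\ud}-T_u)_+(x,x')$. Insert this into \eqref{one} and apply Lemma \ref{dens}. Then use $u^2-(\ud)^2=e^2+2\ud e$.
\end{proof}

\begin{rema}
Suppose that two media satisfy (A1)--(A3) with the same $\rho$ and have the same data. Adding their inequalities \eqref{est1} shows that they agree in $\{\rho>0\}$. For this uniqueness statement, compare \cite{SUV}. What \eqref{est1} adds is that $u$ is arbitrary, so the inequality applies to rough iterates far from $\ud$.
\end{rema}

\begin{rema}
Fitting the data is not enough in the class $\mathcal C$. Keep $\ud$ on minimizing sequences of curves for a countable dense set of pairs in $\Gamma\times\Gamma$, and replace it by $b$ elsewhere. The new medium has the same data and equals $b$ almost everywhere. This is why the damping in \eqref{main} persists, whereas in \cite{BMG} the weight $\lambda_k$ is bounded by a multiple of the squared residual.
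\end{rema}

\subsection{Regularization property}
We now turn to the iteration \eqref{main}, with $y_i^\dagger=T_{\ud}(x_i,x_i')$ and noisy data as in \eqref{noise}. Given Proposition \ref{key}, the proof is an averaging argument of the kind used in stochastic approximation \cite{NJLS}.

\begin{thm}\label{thm2}
Let (A1)--(A3) hold, and let $\tau\ge\tau_0$. Let $\omega=h^2/L_F^2$ and $\lambda=\alpha\omega$, with $\alpha>0$. Then for every $u_0\in\mathcal C_h$ and every $k\ge1$,
\[
\E\Big[\int_\Omega\rho_+^\tau(\bar u_k-\ud)^2dx+\|\bar u_k-\ud\|_*\Big]\le C\tau\Big(\alpha+\frac{\delta^2}\alpha+h\Big)+\frac C{\alpha h^2k}.
\]
In particular, if $\delta\le h$, $\alpha=h$ and $k\ge h^{-4}$, then the left side is at most $C\tau h$.
\end{thm}
\begin{proof}
For $u\in\mathcal C_h$, put
\[
\mathcal E(u)=\int_\Omega\rho_+^\tau(u-\ud)^2dx+c\|u-\ud\|_*,\qquad Q(u)^2=\frac1P\sum_i\big(y_i^\delta-F_i(u)\big)_+^2,
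\]
with $c$ from \eqref{one}.

For $\gamma\in\mathcal G$, let $i=i(\gamma)$ index a pair of sensors nearest to the ends of $\gamma$. By (A3), $I\ud(\gamma)\le y_i^\dagger+2bh$. Lemma \ref{graph}(i) then gives
\[
\big(I(u-\ud)\big)_-(\gamma)\le\big(y_i^\dagger-F_i(u)\big)_++b\,I1_E(\gamma)+Ch .
\]
By Lemma \ref{dens}, the rays with a given index have measure at most $Ch^4\le C/P$. By \eqref{sant}, $\int_{\mathcal G}I1_E\,d\mu\le C|E|\le Ch$. With \eqref{noise} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{disc}
\int_{\mathcal G}\big(I(u-\ud)\big)_-d\mu\le C\big(Q(u)+\delta+h\big).
\end{equation}

Define $\hat u\in\mathcal C_h$ on each cube as the supremum of $\ud$ over the part of the cube in $\Ob$. Then $\hat u\ge\ud$ on $\Ob$, so
\begin{equation}\label{fer}
G_i(u)\hat u\ge y_i^\dagger\qquad\text{for all }i\text{ and all }u\in\mathcal C_h .
\end{equation}
If the part of a cube in $\Ob$ lies in $D$, then $\hat u-\ud\le Ch$ on it. On all other cubes $\rho_+^\tau\le\rho_+\le Ch$. Hence $\int_\Omega\rho_+^\tau|\hat u-\ud|\,dx\le Ch$. Combining this with \eqref{one} and \eqref{disc}, we get
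\begin{equation}\label{damp}
(\phi_hu,u-\hat u)\ge\int_\Omega\rho_+^\tau u(u-\ud)\,dx-Ch\ge\mathcal E(u)-C\sqrt\tau\big(Q(u)+\delta+h\big).
\end{equation}

Consider one step. Write $e_k=u_k-\hat u$, $i=i_k$, $s=(y_i^\delta-F_i(u_k))_+$ and $\delta_i=|y_i^\delta-y_i^\dagger|$. Since $G_i(u_k)u_k=F_i(u_k)$, \eqref{fer} gives
\[
s\,G_i(u_k)e_k\le-s^2+s\delta_i .
\]
The functions $G_i(u_k)^*s$ and $\phi_hu_k$ are both nonnegative. By Lemma \ref{graph}(ii) and the choice of $\omega$,
\[
\|\omega G_i(u_k)^*s-\lambda\phi_hu_k\|^2\le\omega s^2+C\lambda^2 .
\]
The projection $\Pi$ is nonexpansive and fixes $\hat u$. Using $2s\delta_i\le s^2/2+2\delta_i^2$, we conclude that
\[
\|e_{k+1}\|^2\le\|e_k\|^2-\frac\omega2s^2+2\omega\delta_i^2-2\lambda(\phi_hu_k,e_k)+C\lambda^2 .
\]
Let $\mathcal F_k$ be generated by $i_0,\ldots,i_{k-1}$. Take the conditional expectation and insert \eqref{damp}. We have
\[
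C\sqrt\tau\lambda Q-\omega Q^2/2\le C\tau\lambda\alpha,\qquad\omega\delta^2=\lambda\delta^2/\alpha,\qquad\lambda^2\le C\lambda\alpha,\qquad\delta\le\alpha+\delta^2/\alpha .
\]
Therefore
\[
\E\big[\|e_{k+1}\|^2\,\big|\,\mathcal F_k\big]\le\|e_k\|^2-2\lambda\,\mathcal E(u_k)+C\tau\lambda\big(\alpha+\delta^2/\alpha+h\big).
\]
Take expectations, sum over the first $k$ steps, and divide by $2\lambda k$. The claim follows because $\|e_0\|\le C$ and $\mathcal E$ is convex.
\end{proof}

\begin{cor}\label{cor}
In Theorem \ref{thm2}, let $\delta\le h$, $\alpha=h$ and $k\ge h^{-4}$. Let $K\subset\Omega\cap\{\rho>0\}$ be compact. For an integer $n\ge1$, let $\psi\in C_c^\infty(\R^3)$ have integral $1$ and vanishing moments of orders $1,\ldots,n-1$. Put $\psi_t=t^{-3}\psi(\cdot/t)$ with $t=h^{1/(n+6)}$. Then, for fixed $\tau\ge\tau_0$ and $h\to0$,
\[
\E\|\bar u_k-\ud\|^2_{L^2(K)}=O(h),\qquad\E\|\psi_t*\bar u_k-\ud\|_{L^\infty(K)}=O\big(h^{n/(n+6)}\big).
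\]
If instead $\tau=\log\log(1/h)$, then both bounds hold up to a power of $\log(1/h)$. With this choice the method requires no knowledge of $\tau_0$.
\end{cor}
\begin{proof}
The function $\rho$ is bounded below near $K$, so the first quantity is at most $C^\tau h$. For $x\in K$ and small $t$, use the test function $\rho^{-\tau}\psi_t(x-\cdot)$ in the definition of $\|\cdot\|_*$. This gives
\[
|\psi_t*(\bar u_k-\ud)(x)|\le C^\tau t^{-6}\|\bar u_k-\ud\|_* .
\]
By Taylor's formula, $|\psi_t*\ud-\ud|\le Ct^n$ on $K$. So the second quantity is at most $C^\tau(t^{-6}h+t^n)$. Here $C$ depends also on $K$ and $\psi$. If $\tau=\log\log(1/h)$, then $\tau\ge\tau_0$ for small $h$, and $C^\tau$ is a power of $\log(1/h)$.
\end{proof}

\begin{rema}
The graph can be chosen with $O(h^{-6})$ nodes and $O(h^{-9})$ edges. Each step requires one run of Dijkstra's algorithm, so $\lceil h^{-4}\rceil$ steps take $O(h^{-13}\log(1/h))$ arithmetic operations. We have not tried to reduce this exponent. The bound of Theorem \ref{thm2} does not deteriorate as $k$ grows, so early stopping is not needed.
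\end{rema}

\section{Examples}\label{sec4}
\subsection*{Any medium near a strictly convex boundary point}
Let $\ud\in\mathcal C$ be smooth near $x_0\in\partial\Omega$, and let $\partial\Omega$ be strictly convex at $x_0$ for the travel time metric. Following \cite{UV}, take
\[
\rho=\epsilon_2+\beta-\epsilon_1|x-x_0|^2 .
\]
For small $\epsilon_1>0$, the level set of $\rho$ through $x_0$ is strictly convex at $x_0$. Since $D\subset\{|x-x_0|^2\le\epsilon_2/\epsilon_1\}$, (A1) and (A2) hold for small $\epsilon_2>0$.

The geodesics in $D$ then lie in a fixed strongly convex normal ball about $x_0$. They are minimizing in that ball and have no conjugate points. A competitor that leaves the ball needs a fixed positive time, because $\ud\ge a$. So (A3) holds for small $\epsilon_2$. Thus, in the setting of the local uniqueness theorem of \cite{SUV} for a convex domain in $\R^3$, the iteration \eqref{main} reconstructs the medium near $x_0$ from data near $x_0$, whatever the medium is elsewhere.

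\subsection*{Thick layers above a rough interior}
Let $u_*$ be a smooth medium satisfying (A2), whose geodesics in $\Ob$ are minimizing and have no conjugate points. Any simple medium satisfying (A2) qualifies. Let $\ud\in\mathcal C$ satisfy
\[
\ud=u_*\ \text{on }D,\qquad\ud\ge u_*\ \text{on }\Ob\setminus D .
\]
Then $T_{\ud}\ge T_{u_*}$, and the geodesics in $D$ keep their lengths. Hence (A1)--(A3) hold. Outside $D$ the medium may have jumps and slow inclusions, which can produce trapped rays and multiple first arrivals.

One instance is a laterally heterogeneous mantle above a slow core, with $\rho$ proportional to $|x|-r_0$. For an instance with a flat surface, take $\Omega\subset\{x_3<0\}$ and $u_*=1/(1-x_3)$, which gives the hyperbolic metric. Let $\rho$ be proportional to
\[
d+x_3-\epsilon_1(x_1^2+x_2^2),\qquad d>0,\quad 0<2\epsilon_1(1+d)<1 .
\]
Choose $\Omega$ to contain $\{x_3<0,\ \rho\ge0\}$ and to have a flat boundary near the top of this set. By \eqref{hess}, (A2) holds. So the medium is recovered down to any prescribed depth $d$ from sensors in a disc on the surface.

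\section{Conclusion}\label{sec5}
Under (A1)--(A3), first-arrival tomography with partial data in three dimensions is equivalent to a convex program in the region swept by the diving rays. A stochastic Bouligand--Landweber iteration, with one-sided residuals and a damping term weighted by depth, solves it stably from any initial guess within the known bounds. Concavity of the travel time replaces the tangential cone condition, and the inequality that plays the role of a source condition is derived from the geometry.

The result has limits. Assumption (A3) excludes triplications of the diving rays, which the lens rigidity theorem of \cite{SUV} allows by using later arrivals. The threshold $\tau_0$ is not explicit. Steps 2 and 3 of Lemma \ref{local} have no analogue in the plane. Finally, we have not tested the method numerically, and a practical version would need a cheaper ray tracer.

\begin{thebibliography}{99}
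\bibitem{Ahl} L. V. Ahlfors, \emph{Conformal Invariants}, McGraw-Hill, 1973.
\bibitem{Asp} A. Aspri, S. Banert, O. \"Oktem and O. Scherzer, A data-driven iteratively regularized Landweber iteration, \emph{Numer. Funct. Anal. Optim.} 41 (2020).
\bibitem{YCU} T. S. Au Yeung, E. T. Chung and G. Uhlmann, Numerical inversion of three-dimensional geodesic X-ray transform arising from travel time tomography, \emph{SIAM J. Imaging Sci.} 12 (2019).
\bibitem{BMG} H. Bajpai, G. Mittal and A. K. Giri, Stochastic data-driven Bouligand Landweber method for solving non-smooth inverse problems, arXiv:2402.04772.
\bibitem{Ber} J. G. Berryman, Fermat's principle and nonlinear traveltime tomography, \emph{Phys. Rev. Lett.} 62 (1989).
\bibitem{CN} C. Clason and V. H. Nhu, Bouligand--Landweber iteration for a non-smooth ill-posed problem, \emph{Numer. Math.} 142 (2019).
\bibitem{Cro} C. B. Croke, Rigidity and the distance between boundary points, \emph{J. Differential Geom.} 33 (1991).
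\bibitem{FSU} B. Frigyik, P. Stefanov and G. Uhlmann, The X-ray transform for a generic family of curves and weights, \emph{J. Geom. Anal.} 18 (2008); numbering as in arXiv:math/0702065.
\bibitem{Har} B. Harrach, The Calder\'on problem with finitely many unknowns is equivalent to convex semidefinite optimization, \emph{SIAM J. Math. Anal.} 55 (2023).
\bibitem{JZZ} B. Jin, Z. Zhou and J. Zou, On the convergence of stochastic gradient descent for nonlinear ill-posed problems, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{Jin} Q. Jin, On convergence rates of stochastic mirror descent method under the discrepancy principle, arXiv:2611.38552.
\bibitem{Kli} M. V. Klibanov, Travel time tomography with formally determined incomplete data in 3D, arXiv:1904.06610.
\bibitem{KLZ} M. V. Klibanov, J. Li and W. Zhang, Numerical solution of the 3-D travel time tomography problem, arXiv:2209.09420.
\bibitem{Mos} T. J. Moser, Shortest path calculation of seismic rays, \emph{Geophysics} 56 (1991).
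\bibitem{MR} R. G. Mukhometov and V. G. Romanov, On the problem of finding an isotropic Riemannian metric in an $n$-dimensional space, \emph{Dokl. Akad. Nauk SSSR} 243 (1978).
\bibitem{Nat} F. Natterer, \emph{The Mathematics of Computerized Tomography}, SIAM, 2001.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, \emph{SIAM J. Optim.} 19 (2009).
\bibitem{Sch} O. Scherzer, A modified Landweber iteration for solving parameter estimation problems, \emph{Appl. Math. Optim.} 38 (1998).
\bibitem{SUV} P. Stefanov, G. Uhlmann and A. Vasy, Boundary rigidity with partial data, \emph{J. Amer. Math. Soc.} 29 (2016).
\bibitem{TZ} A. Tarikere and H. Zhou, Stability and statistical inversion of travel time tomography, arXiv:2309.12544.
\bibitem{UV} G. Uhlmann and A. Vasy, The inverse problem for the local geodesic ray transform, \emph{Invent. Math.} 205 (2016).
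\bibitem{Vas} A. Vasy, A semiclassical approach to geometric X-ray transforms in the presence of convexity, arXiv:2012.14307.
\end{thebibliography}

\end{document}
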